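\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rg}{\mathcal{R}^{(\gamma)}}
\newcommand{\Perr}{P_{\mathrm{err}}^{(\gamma)}}
\DeclareMathOperator{\sgn}{sgn}

\title{Matrix Completion with Hypergraphs:\\ A Short Proof of the Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Zhang and Wang determined how many entries of a clustered rating matrix must be sampled for exact completion when social hypergraphs are also observed, and gave an efficient algorithm, MCH, that attains the threshold. We give a short, self-contained proof of both directions. One spectral estimate controls the initialization of MCH and all of its refinement steps. We prove this estimate with a single net argument and an integral over soft thresholds. The lower bound follows by exchanging two rows or two columns of the matrix. The conclusions are slightly stronger than the original ones: $O(\log n/\log\log n)$ iterations suffice, and below the threshold the error probability tends to one. We also show that the original lower bound needs correction in two extreme parameter regimes.
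\end{abstract}

\section{Introduction}

A recommender system sees few ratings, but it often knows which users are friends and which belong to common groups. Ma, Zhang and Wang~\cite{MZW} measured the value of this information in a model with clustered users and planted social hypergraphs. Their main result is a \emph{sharp threshold} on the sample probability. Above it, their three-stage algorithm MCH recovers the whole rating matrix. Below it, no estimator does.

The threshold comes from two simple obstructions: one user may look more like a member of another cluster, and one item may receive a misleading majority within a cluster. The proof in~\cite{MZW} is much longer than this description suggests. It uses ten lemmas, and for the first stage it appeals to an extension of~\cite{YP,ZT} that is not written out. We therefore ask:
\begin{center}
\emph{How little is needed to prove that these two obstructions determine the threshold?}
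\end{center}

\paragraph{Main Contributions.} We prove the result from three short lemmas. The only concentration result we quote is Bennett's inequality.

First, we prove the guarantee for MCH (Theorem~\ref{thm:1}) from the bound $\|A-\EE A\|=O(\sqrt{\log n})$ for the weighted adjacency matrix $A$. This bound makes the initial clustering almost exact. It also shows, deterministically, that each refinement divides the number of errors by a factor of order $\log n$.

Second, we prove that bound directly (Lemma~\ref{lem:spec}). We write the quadratic form as an integral in which a sign vector is paired with a soft-thresholded vector on the same support. One union bound then handles supports of all sizes. The dependence between entries of $A$ needs no separate treatment.

Third, we prove the lower bound (Theorem~\ref{thm:2}) by exhibiting many exchanges of two rows, or of two columns, that do not decrease the likelihood. The required tail estimate follows from Jensen's inequality. As stated in~\cite{MZW}, the lower bound can fail when $\log m$ is of order $n$, or when the number of clusters is even and their rating vectors are as far apart as possible. We prove a corrected bound for the first regime and determine what goes wrong in the second.

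\paragraph{Related Works.} The model and the three-stage design go back to Ahn et al.~\cite{ALCS}, who treated two clusters and one graph. Extensions appear in~\cite{EASM,JL,ZTS}. We know of no proof of the hypergraph theorem other than that of~\cite{MZW}.

Several of our steps adapt known ideas. Combining a likelihood margin with a norm bound to obtain contraction in $O(\log n/\log\log n)$ steps is the method of Wang et al.~\cite{WLZS,WPWWS} for block models. The analysis of $K$-means rounding follows Lei and Rinaldo~\cite{LR}. Restricting the lower bound to a sparse set of test users comes from Abbe, Bandeira and Hall~\cite{ABH}, and exponential tilting is the classical route to lower bounds on tails. Both are also used in~\cite{MZW}.

The spectral estimate itself is of a known type. For graphs it is due to Feige and Ofek~\cite{FO}, who used the light/heavy decomposition of Kahn and Szemer\'edi~\cite{FKS}. Hypergraph versions appear in~\cite{LKC,GJ,DWZ}, and Lucca and Pesenti~\cite{LP} recently reorganized the decomposition for sparse tensors. Our proof shares with these arguments the use of a net and a degree bound. Passing from level sets to general vectors with a degree cutoff is also the idea of Bilu and Linial~\cite{BL}, and we split the integral as in Marcinkiewicz interpolation. We have not seen elsewhere the soft-threshold argument that replaces the case analysis for heavy pairs.

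\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The indicator vector of a set $\Er$ is $\one_\Er$. Limits are taken as $n\to\infty$, and ``w.h.p.'' means with probability $1-o(1)$.

\section{Problem Statement}\label{sec:problem}

\paragraph{Model.} We work in the symmetric setting of~\cite{MZW}. There are $m$ items and $n$ users, and the users form $K\ge2$ unknown clusters $\C_1,\dots,\C_K$ of size $n/K$. Row $i$ of the rating matrix $R$ is the nominal vector $v_k\in\{\pm1\}^m$ when $i\in\C_k$. Let $\Rg$ be the set of such matrices for which the minimum Hamming distance between nominal vectors is $\lceil\gamma m\rceil$. We assume that $\Rg$ is nonempty.

\paragraph{Observations.} All of the following random choices are independent.
\begin{enumerate}
\item The entry $U_{ij}$ equals $R_{ij}$ with probability $p(1-\theta)$ and $-R_{ij}$ with probability $p\theta$. Otherwise it is not sampled, and we set $U_{ij}=0$.
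\item For $2\le d\le W$, a set of $d$ users is a hyperedge of $HG_d$ with probability $\alpha_d$ if it lies inside a cluster, and with probability $\beta_d$ if it does not.
\end{enumerate}
As in~\cite{MZW}, the parameters $K$, $W$, $\gamma>0$ and $\theta\in[0,1/2)$ are fixed, and throughout
\[
m=\omega(\log n),\qquad m=o(e^n),\qquad \alpha_d>\beta_d,\qquad \alpha_d,\beta_d=\Theta(n^{1-d}\log n).
\]

\paragraph{Objectives.} An estimator $\psi$ is judged by its worst-case error probability $\Perr(\psi)=\max_{R\in\Rg}\PP_R(\psi\ne R)$. The answer involves the quantities
\[
I_\theta=(\sqrt{1-\theta}-\sqrt\theta)^2,\qquad I_d=(\sqrt{\alpha_d}-\sqrt{\beta_d})^2,\qquad I_h=\sum_{d=2}^W\binom{n-1}{d-1}\frac{I_d}{K^{d-1}},
\]
and the weights $a_d=\log\frac{\alpha_d(1-\beta_d)}{\beta_d(1-\alpha_d)}$ and $b=\log\frac{1-\theta}{\theta}$.

\section{MCH: The Matrix Completion Algorithm}\label{sec:mch}

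We recall the algorithm of~\cite{MZW}. Let $\xi_e$ indicate that the set $e$ is a hyperedge, and define
\begin{equation}\label{eq:A}
A_{ij}=\sum_{e\ni i,j}\frac{\xi_e}{|e|}\quad(i\ne j),\qquad A_{ii}=0.
\end{equation}
Let $h_d(i,\mathcal S)$ count the hyperedges of $HG_d$ that contain $i$ and have all their other members in $\mathcal S$. This is the definition used in the proofs of~\cite{MZW}.

\medskip
\emph{Stage 1 (Initial clusters).} Apply spectral clustering to $A$ to obtain $\C^{(0)}_1,\dots,\C^{(0)}_K$.

\emph{Stage 2 (Rating vectors).} Set $v'_k(j)=\sgn\sum_{i\in\C_k^{(0)}}U_{ij}$.

\emph{Stage 3 (Refinement).} For $t=1,\dots,T$, put each user $i$ in the class $\C_k^{(t)}$ whose index $k$ maximizes
\begin{equation}\label{eq:rule}
\frac{n}{|\C_k^{(t-1)}|}\sum_{d=2}^Wc_d\,h_d(i,\C_k^{(t-1)})+\big|\{j:U_{ij}=v'_k(j)\}\big|.
\end{equation}
The output has row $v'_k$ for each user in $\C^{(T)}_k$. Ties are broken arbitrarily.

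\begin{remark}
The choice of spectral method is left open in~\cite{MZW}. We use a standard one. Discard the diagonal, as in~\eqref{eq:A}. Form $\widehat A$ by keeping the $K$ eigenvalues of $A$ of largest modulus. Cluster the rows of $\widehat A$ by any constant-factor approximation to $K$-means, such as the polynomial-time method of~\cite{KMN}. Our analysis of Stages 2 and 3 applies equally to any other method that uses only the hypergraphs and misplaces $o(n)$ users w.h.p.
\end{remark}

\section{Theoretical Guarantees of MCH}

The weights prescribed in~\cite{MZW} are $c_d=a_d/(Kb)$. When $\theta=0$ we have $b=\infty$, and we read~\eqref{eq:rule} as its limit for $\theta\downarrow0$: the ratings are compared first and the hypergraph term breaks ties. The analysis of Stage 1 in~\cite{MZW} also assumes $I_d=\omega(n^{1-d})$ for every $d$. We need this for only one $d$, or equivalently $I_h\to\infty$.

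\begin{theorem}\label{thm:1}
Let $I_h\to\infty$ and fix $\epsilon>0$. If
\begin{equation}\label{eq:suff}
p\ge\max\left\{\frac{(1+\epsilon)\log n-I_h}{I_\theta\gamma m},\ \frac{(1+\epsilon)K\log m}{I_\theta n}\right\},
\end{equation}
then MCH with $c_d=a_d/(Kb)$ and any $T\ge 2\log n/\log\log n$ satisfies $\Perr\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:1}. The weights may also be estimated from the data, without the restriction $m=O(n)$ imposed in~\cite{MZW}; see Remark~\ref{rem:est}.

\section{The Lower Bound and the Sharp Threshold}

Put
\[
J=-\log(1-pI_\theta),\qquad \gamma_K=\lfloor K^2/4\rfloor\Big/\binom K2.
\]
An item separates at most $\lfloor K^2/4\rfloor$ pairs of clusters. Averaging over pairs gives $\gamma\le\gamma_K$, which is Plotkin's bound. We call the parameters \emph{exceptional} if $K$ is even and $\gamma=\gamma_K$.

\begin{theorem}\label{thm:2}
Fix $\epsilon\in(0,1)$. Suppose that, for all large $n$, at least one of the following holds:
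\begin{itemize}
\item[(a)] $I_h+\gamma mpI_\theta\le(1-\epsilon)\log n$;
\item[(b)] $nJ/K\le(1-\epsilon)\log m$, and the parameters are not exceptional.
\end{itemize}
Then $\Perr(\psi)\to1$ for every estimator $\psi$.
\end{theorem}

The proof is in Appendix~\ref{app:2}. The hypothesis of~\cite[Theorem 2]{MZW} is
\begin{equation}\label{eq:nec}
p\le\max\left\{\frac{(1-\epsilon)\log n-I_h}{I_\theta\gamma m},\ \frac{(1-\epsilon)K\log m}{I_\theta n}\right\}.
\end{equation}
Suppose that $\log m=o(n)$ and that the parameters are not exceptional. If $p$ is at most the first term, then (a) holds. If $p$ is at most the second, then $p\to0$ and $J=(1+o(1))pI_\theta$, so (b) holds with $\epsilon/2$. Thus~\eqref{eq:nec} rules out exact completion. Together with Theorem~\ref{thm:1}, this gives the sharp threshold of~\cite{MZW}, in the sense of~\eqref{eq:suff} and~\eqref{eq:nec}:
\[
p^*=\max\left\{\frac{\log n-I_h}{I_\theta\gamma m},\ \frac{K\log m}{I_\theta n}\right\}.
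\]

\paragraph{The two extreme regimes.} Neither restriction appears in~\cite{MZW}, but neither can be dropped.
\begin{itemize}
\item Take $K=2$, $\theta=0$, $p=1$ and $m=\lfloor e^{3n/4}\rfloor$. Then~\eqref{eq:nec} holds with $\epsilon=1/4$, although $U=R$. When $\log m$ is of order $n$, condition (b) is the appropriate replacement.
\item For exceptional parameters, every item is liked by exactly half of the clusters. An estimator can use this to halve the second term of~\eqref{eq:suff}, as we prove in Remark~\ref{rem:exc}. The simplest instance is $K=2$ and $v_2=-v_1$.
\end{itemize}

\appendix

\section*{Appendix}
\textbf{Outline:} Appendix~\ref{app:pre} fixes conventions and Appendix~\ref{app:tools} states the two probabilistic tools. Appendices~\ref{app:1} and~\ref{app:2} prove the theorems. Appendix~\ref{app:lem} proves the three lemmas, and Appendix~\ref{app:cmp} compares the argument with that of~\cite{MZW}.

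\section{Preliminaries}\label{app:pre}

All estimates are uniform in $R\in\Rg$, and $n$ is large. We use the convention $\infty\cdot0=0$, which covers the case $\theta=0$. The assumptions of Section~\ref{sec:problem} give $0<a_d=O(1)$ and $I_h=O(\log n)$. They also give $\sum_dn^{d-2}\alpha_d=O(\log n/n)$, so we can fix $\Delta=\Theta(\log n)$ such that
\begin{equation}\label{eq:Delta}
\Delta\ge4\log n,\qquad \sum_{e\ni i,j}\EE\xi_e\le\frac\Delta n\quad\text{for all }i\ne j.
\end{equation}
We write $M=A-\EE A$.

Let $Y$ be a sum of independent centered variables, each at most $B$ in absolute value, with $\operatorname{Var}Y\le V$. Bennett's inequality~\cite[Theorem 2.9]{BLM} states that $\PP(|Y|\ge t)\le2\exp(-VB^{-2}f(Bt/V))$ for $t>0$, where $f(u)=(1+u)\log(1+u)-u$. Since $f(u)\ge\frac u2\log(1+u)$, it gives
\begin{equation}\label{eq:bennett}
\PP(|Y|\ge t)\le2\,(1+Bt/V)^{-t/(2B)}.
\end{equation}

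\section{Large Deviations and Spectral Bounds}\label{app:tools}

\paragraph{Sums of votes.} A \emph{vote} is a variable $X\in\{+1,0,-1\}$ whose probabilities $\pi_\pm=\PP(X=\pm1)$ satisfy $\pi_+>\pi_-$. Its \emph{weight} is $w=\log(\pi_+/\pi_-)\in(0,\infty]$ and its \emph{strength} is $\sigma=(\sqrt{\pi_+}-\sqrt{\pi_-})^2$.

\begin{lemma}\label{lem:vote}
Let $S=\sum_\ell w_\ell X_\ell$ be the weighted sum of finitely many independent votes, and let $H=-\sum_\ell\log(1-\sigma_\ell)$.
\begin{itemize}
\item[(i)] $\PP(S\le y)\le e^{y/2-H}$ for all real $y$.
\item[(ii)] If $1-\sigma_\ell\ge\rho>0$ for all $\ell$, then $\PP(S\le0)\ge\frac12\exp\big(-H-\sqrt{2H/\rho}\big)$.
\end{itemize}
\end{lemma}

The model supplies two kinds of votes. The product $R_{ij}U_{ij}$ is a vote of weight $b$ and strength $pI_\theta$; if $p=0$ it vanishes and is omitted. The difference of independent $\mathrm{Bern}(\alpha_d)$ and $\mathrm{Bern}(\beta_d)$ variables is a vote with $\pi_+=\alpha_d(1-\beta_d)$ and $\pi_-=\beta_d(1-\alpha_d)$. Its weight is $a_d$, and its strength is
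\[
\frac{(\alpha_d-\beta_d)^2}{(\sqrt{\pi_+}+\sqrt{\pi_-})^2}=(1+o(1))I_d.
\]

Now let $i\in\C_k$ and $l\ne k$, and put $D_{kl}=\{j:v_k(j)\ne v_l(j)\}$. For sets $\mathcal B\subseteq\C_k\setminus\{i\}$ and $\mathcal B'\subseteq\C_l$ of the same size $(1-o(1))n/K$, define
\begin{equation}\label{eq:S}
S_i(\mathcal B,\mathcal B')=\sum_{d=2}^Wa_d\big(h_d(i,\mathcal B)-h_d(i,\mathcal B')\big)+b\sum_{j\in D_{kl}}R_{ij}U_{ij}.
\end{equation}
Pair off the potential hyperedges in the two counts. This makes~\eqref{eq:S} a weighted sum of independent votes, with $\binom{|\mathcal B|}{d-1}$ votes from $HG_d$. Hence its exponent is
\begin{equation}\label{eq:H}
H=I_h+|D_{kl}|\,J+o(\log n).
\end{equation}

\paragraph{Spectral bound.} The second tool uses only independence of the $\xi_e$ and~\eqref{eq:Delta}.

\begin{lemma}\label{lem:spec}
W.h.p., every row sum of $A$ is at most $2\Delta$, and $\|M\|\le400W\sqrt\Delta$.
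\end{lemma}

On this event every user lies in at most $4\Delta$ hyperedges, and $A_{ij}\le\|M\|+\Delta/n=O(\sqrt{\log n})$ for all $i,j$.

\section{Proof of Theorem 1}\label{app:1}

\subsection{Analysis of Stage 1: Almost Exact Clusters}

Assume the event of Lemma~\ref{lem:spec}. Off the diagonal, $\EE A$ takes one value $\mu$ within clusters and another value $\mu-g$ between clusters, where
\[
g=\sum_d\frac1d\binom{n/K-2}{d-2}(\alpha_d-\beta_d).
\]
Since $\alpha_d-\beta_d=\sqrt{I_d}\,(\sqrt{\alpha_d}+\sqrt{\beta_d})$, we have $(ng)^2=\Theta(I_h\log n)$.

The matrix $P=\EE A+\mu I$ has $K$ distinct rows, one for each cluster, at mutual distance $g\sqrt{2n/K}$. Also $\|A-P\|\le\|M\|+\Delta/n=O(\sqrt{\log n})$. As $\widehat A$ is a best approximation to $A$ of rank at most $K$,
\[
\|\widehat A-P\|_F^2\le2K\|\widehat A-P\|^2\le8K\|A-P\|^2=O(\log n).
\]
Let $Q$ be obtained by replacing each row of $\widehat A$ by its $K$-means center. The matrix $P$ is a feasible solution of the $K$-means problem, so $\|Q-\widehat A\|_F=O(\|P-\widehat A\|_F)$. Therefore $\|Q-P\|_F^2=O(\log n)$.

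Call user $i$ \emph{good} if the $i$th rows of $Q$ and $P$ are at distance less than $\frac12g\sqrt{2n/K}$. All but $O(\log n/(g^2n))=O(n/I_h)$ users are good, so every cluster contains a good user. Good users from different clusters have different centers, and there are only $K$ centers. Hence, after relabeling, every good user is placed correctly.

Let $\Er_t$ be the set of users misplaced by $\{\C_k^{(t)}\}_k$ under this labeling. We have shown that $|\Er_0|\le\delta n$ w.h.p., for a deterministic $\delta=O(1/I_h)=o(1)$.

\subsection{Analysis of Stage 2: Exact Rating Vectors}\label{app:stage2}

Condition on hypergraphs for which $|\Er_0|\le\delta n$. This does not change the law of $U$. The function $\varphi(\lambda)=1-(1-\theta)e^{-\lambda}-\theta e^\lambda$ has supremum $I_\theta$ over $\lambda>0$. Fix $\lambda>0$ with $\varphi(\lambda)\ge I_\theta(1+\epsilon/2)/(1+\epsilon)$.

An error in $v'_k(j)$ requires $\sum_{i\in\C^{(0)}_k}v_k(j)U_{ij}\le0$. At least $n/K-\delta n$ terms of this sum come from $\C_k$, and at most $\delta n$ do not. By Markov's inequality for the exponential and~\eqref{eq:suff},
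\begin{equation}\label{eq:stage2}
\PP\big(v'_k(j)\ne v_k(j)\big)\le\big(1-p\varphi(\lambda)\big)^{n/K-\delta n}(1+pe^\lambda)^{\delta n}
\le e^{-(\varphi(\lambda)-o(1))np/K}\le m^{-1-\epsilon/2+o(1)}.
\end{equation}
A union bound over the $Km$ pairs $(k,j)$ shows that w.h.p.\ $v'_k=v_k$ for every $k$.

\subsection{Analysis of Stage 3: Exact Clusters}

Fix a user $i_l$ in each cluster $\C_l$. For $i\in\C_k$ and $l\ne k$, put $S_{il}=S_i(\C_k\setminus\{i\},\C_l\setminus\{i_l\})$. Since $J\ge pI_\theta$, equations~\eqref{eq:suff} and~\eqref{eq:H} give $H\ge(1+\epsilon-o(1))\log n$. Lemma~\ref{lem:vote}(i) then gives $\PP(S_{il}\le\epsilon\log n)\le n^{-1-\epsilon/2+o(1)}$. So w.h.p.
\begin{equation}\label{eq:margin}
S_{il}>\epsilon\log n\qquad\text{for all such $i$ and $l$}.
\end{equation}
Assume~\eqref{eq:margin}, the event of Lemma~\ref{lem:spec}, and the conclusions of Stages 1 and 2. The rest of the proof is deterministic.

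Suppose that $|\Er_t|\le\delta n$. Subtract from~\eqref{eq:rule} the number of sampled ratings of $i$, and multiply by $b$. This shows that the next iteration maximizes
\[
F_i(k)=\frac{n}{K|\C_k^{(t)}|}\sum_da_d\,h_d(i,\C^{(t)}_k)-b\,\big|\{j:U_{ij}=-v_k(j)\}\big|.
\]
The same formula describes the limiting rule for $\theta=0$. For $i\in\C_k$, the rating terms of $F_i(k)-F_i(l)$ and $S_{il}$ are equal. Their hypergraph terms differ in three ways.
\begin{itemize}
\item The prefactors are $1+O(\delta)$. By the degree bound, this contributes $o(\log n)$.
\item The user $i_l$ is left out of $S_{il}$. This contributes $O(A_{ii_l})=o(\log n)$.
\item The estimated classes replace the true clusters. This affects only hyperedges that contain $i$ and another user from $\Er_t$. Their number is at most $W(A\one_{\Er_t})_i\le W|(M\one_{\Er_t})_i|+W\delta\Delta$.
\end{itemize}
Consequently, for a constant $C$ and uniformly in $i,l,t$,
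\[
F_i(k)-F_i(l)\ge(\epsilon-o(1))\log n-C\,|(M\one_{\Er_t})_i|.
\]
Every $i\in\Er_{t+1}$ therefore has $|(M\one_{\Er_t})_i|\ge\epsilon\log n/(2C)$. Summing the squares gives
\[
|\Er_{t+1}|\le\frac{4C^2\|M\|^2}{\epsilon^2\log^2n}\,|\Er_t|=O\!\left(\frac{|\Er_t|}{\log n}\right).
\]
In particular $|\Er_{t+1}|\le|\Er_t|/\sqrt{\log n}$. By induction this holds for all $t$, so $\Er_T$ is empty once $T\ge2\log n/\log\log n$. The output is then $R$. \hfill$\square$

\begin{remark}[Estimated weights]\label{rem:est}
In~\cite{MZW}, $\alpha_d$ and $\beta_d$ are estimated from the numbers of hyperedges that do and do not lie within an initial class. For the true partition these counts are binomial with mean $\Theta(n\log n)$. By the degree bound, misplacing $o(n)$ users changes them by $o(n\log n)$. So the estimated weights are $a_d+o(1)$ w.h.p.

The noise level is estimated by the fraction of samples that disagree with the matrix produced by Stages 1 and 2. This fraction tends to $\theta$ in probability, because $nmp\to\infty$ and the rows in $\Er_0$, chosen independently of $U$, hold $o(nmp)$ samples w.h.p. If $\theta>0$, using the estimates changes $F_i$ by $o(\log n)$, which the proof absorbs.

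If $\theta=0$, the estimate of $b$ tends to infinity. For a constant $b_0$ we have $\EE e^{-b_0R_{ij}U_{ij}/2}=1-p(1-e^{-b_0/2})$. Hence the proof of~\eqref{eq:margin} works with $b_0$ in place of $b$ and $\epsilon/2$ in place of $\epsilon$, if $b_0$ is large. Increasing this weight only increases $S_{il}$, so the conclusion again holds.
\end{remark}

\begin{remark}[Exceptional parameters]\label{rem:exc}
Let $K$ be even and $\gamma=\gamma_K$. Equality in Plotkin's bound forces every pattern $(v_k(j))_{k\in[K]}$ to sum to zero. Replace Stage 2 by choosing, for each item $j$, the zero-sum pattern $u\in\{\pm1\}^K$ that maximizes $\sum_ku_k\sum_{i\in\C_k^{(0)}}U_{ij}$. Two distinct zero-sum patterns differ in at least two places. The probability of choosing a given wrong pattern is thus bounded as in~\eqref{eq:stage2}, with $2n/K$ in place of $n/K$. Stage 3 uses only the first term of~\eqref{eq:suff}, so the second term can be halved. For example, with $m=n$, $I_h\ge2\log n$ and $p=\frac34K\log m/(I_\theta n)$, exact completion is possible although~\eqref{eq:nec} holds with $\epsilon=1/4$.
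\end{remark}

\section{Proof of Theorem 2}\label{app:2}

Every $X\in\Rg$ has the same number of $d$-sets lying within clusters. Up to a factor independent of $X$, its likelihood is therefore
\begin{equation}\label{eq:lik}
\exp\Big(\sum_da_d\,\big|\{\text{hyperedges of $HG_d$ within a cluster of }X\}\big|-b\,\big|\{(i,j):U_{ij}=-X_{ij}\}\big|\Big).
\end{equation}
Call $X\ne R$ a \emph{rival} of $R$ if it is obtained from $R$ by permuting rows and columns, and its likelihood is at least that of $R$. Such permutations preserve $\Rg$.

\begin{lemma}\label{lem:rival}
For every $R\in\Rg$, every integer $q\ge1$ and every estimator $\psi$,
\[
\Perr(\psi)\ge\PP_R(R\text{ has at least $q$ rivals})-1/q.
\]
\end{lemma}

It thus suffices to find a matrix $R$ that has at least $q$ rivals w.h.p., for each fixed $q$. By passing to subsequences we may treat (b) and (a) separately.

\subsection{Part 1: Exchanging Two Items}

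Assume (b), and let $r=\lceil m/\log m\rceil$. Choose $R\in\Rg$ with two groups of $r$ columns, such that the columns within a group are identical and the two groups differ on exactly one cluster $\C_k$. We construct such an $R$ below.

For each of these $2r$ columns put $S_j=b\sum_{i\in\C_k}R_{ij}U_{ij}$. These are independent sums of votes with $H=nJ/K\le(1-\epsilon)\log m$. Since $\log m\le n$, we have $1-pI_\theta=e^{-J}\ge e^{-K}$. Lemma~\ref{lem:vote}(ii) gives $\PP(S_j\le0)\ge m^{-1+\epsilon-o(1)}$. The number of columns with $S_j\le0$ in each group is binomial with mean tending to infinity, so it is at least $q$ w.h.p.

Exchange one such column $j$ from the first group with one such column $j'$ from the second. By~\eqref{eq:lik}, the likelihood is multiplied by $e^{-S_j-S_{j'}}\ge1$. This gives at least $q^2$ rivals.

\paragraph{Choice of $R$.} We describe the $K\times m$ table of nominal vectors. Let $Z$ be the table whose $N$ columns are all the patterns with $\lfloor K/2\rfloor$ or $\lceil K/2\rceil$ plus signs. By symmetry, any two rows of $Z$ are at distance $\gamma_KN$.

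Suppose that $\gamma<\gamma_K$. Take $r$ columns $(+,+,\dots,+)$ and $r$ columns $(-,+,\dots,+)$. Fill the remaining space with as many copies of $Z$ as fit, followed by all-plus columns. The minimum distance is at least $\gamma_K(m-2r-N)\ge\lceil\gamma m\rceil$. Now turn the filler columns into all-plus columns one at a time. The minimum distance drops by at most one at each step and ends at most $r<\gamma m$. At some step it equals $\lceil\gamma m\rceil$.

Suppose that $\gamma=\gamma_K$, so that $K$ is odd. Consider the lengths $\ell$ for which some $K\times\ell$ table has minimum distance $\gamma_K\ell$. They include $N$, and they include $m$ because $\Rg$ is nonempty. They are closed under addition, so they include all large multiples of their greatest common divisor. In particular they include $m-rN$. Append $r$ copies of $Z$ to a table of that length. As $K$ is odd, $Z$ has two columns that differ in exactly one place, and their copies form the two groups.

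\subsection{Part 2: Exchanging Two Users}

Assume (a), so that $p\to0$ and $J=(1+o(1))pI_\theta$. Take any $R\in\Rg$, labeled so that $|D_{12}|=\lceil\gamma m\rceil$. Fix sets $\T_1\subset\C_1$ and $\T_2\subset\C_2$ of size $r=\lceil n/\log^2n\rceil$, and let $\T=\T_1\cup\T_2$. For $\{k,l\}=\{1,2\}$ and $i\in\T_k$, put $S_i=S_i(\C_k\setminus\T,\C_l\setminus\T)$.

The variable $S_i$ depends only on row $i$ of $U$ and on the $\xi_e$ with $e\cap\T=\{i\}$. So the $S_i$ are independent of one another and of all $\xi_e$ with $|e\cap\T|\ge2$. By~\eqref{eq:H} their exponent is at most $(1-\epsilon+o(1))\log n$. Lemma~\ref{lem:vote}(ii), with $\rho=1/2$, gives $\PP(S_i\le0)\ge n^{-1+\epsilon-o(1)}$. As in Part 1, w.h.p.\ each of $\T_1,\T_2$ contains at least $q$ users with $S_i\le0$. Select the first $q$ in each.

Condition on all the $S_i$. By~\eqref{eq:Delta}, the expected number of hyperedges containing a selected user and a second user of $\T$ is at most $2q\cdot2r\cdot\Delta/n=o(1)$. So w.h.p.\ there is none. In that case, by~\eqref{eq:lik}, exchanging the rows of selected users $i\in\T_1$ and $i'\in\T_2$ multiplies the likelihood by exactly $e^{-S_i-S_{i'}}\ge1$. This again gives at least $q^2$ rivals. \hfill$\square$

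\section{Proof of Lemmas}\label{app:lem}

\paragraph{Proof of Lemma~\ref{lem:vote}:}
Each vote satisfies $\EE e^{-wX/2}=1-\pi_+-\pi_-+2\sqrt{\pi_+\pi_-}=1-\sigma$. Hence $\EE e^{-S/2}=e^{-H}$, and Markov's inequality gives (i).

For (ii), let $d\QQ=e^{H-S/2}\,d\PP$. Under $\QQ$ the votes are independent, and each takes the values $+1$ and $-1$ with the same probability $\sqrt{\pi_+\pi_-}/(1-\sigma)$. In particular, votes of infinite weight vanish $\QQ$-almost surely. For the others,
\[
\sigma=4\sqrt{\pi_+\pi_-}\,\sinh^2(w/4)\ge\sqrt{\pi_+\pi_-}\,w^2/4.
\]
So $S$ is symmetric under $\QQ$, and $\EE_\QQ S^2\le\sum_\ell8\sigma_\ell/(1-\sigma_\ell)\le8H/\rho$. By symmetry and Jensen's inequality,
\[
e^H\,\PP(S\le0)=\EE_\QQ\big[e^{S/2};\,S\le0\big]\ge\tfrac12\EE_\QQ e^{-|S|/2}\ge\tfrac12\exp\Big(-\tfrac12\sqrt{\EE_\QQ S^2}\Big).
\]
This proves (ii). \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:spec}:}
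\emph{Row sums.} A row sum of $A$ is a combination of the $\xi_e$ with coefficients in $[0,1]$. Its mean and variance are at most $\Delta$. By~\eqref{eq:bennett} it exceeds $2\Delta$ with probability at most $2\cdot2^{-\Delta/2}=o(1/n)$. So w.h.p.\ all row sums are at most $2\Delta$, and then
\begin{equation}\label{eq:row}
|y^\top Mz|\le3\Delta\|y\|_\infty\|z\|_1\qquad\text{for all }y,z.
\end{equation}

\emph{One union bound.} For a set $\Gamma\subseteq[n]$ of size $s\ge1$, give the vectors supported on $\Gamma$ the norm
\[
\|z\|_\Gamma=\max\big\{\|z\|_\infty,\ \sqrt\Delta\,(sn)^{-1/4}\|z\|_2\big\}.
\]
We claim that w.h.p.
\begin{equation}\label{eq:disc}
|y^\top Mz|\le56W|\Gamma|\,\|z\|_\Gamma\qquad\text{for all }\Gamma,\ y\in\{\pm1\}^\Gamma,\ z\in\mathbb R^\Gamma.
\end{equation}
Fix $\Gamma$, $y$ and $z$ with $\|z\|_\Gamma\le1$. Then
\[
y^\top Mz=\sum_e\kappa_e(\xi_e-\EE\xi_e),\qquad \kappa_e=\frac1{|e|}\sum_{i,j\in e,\ i\ne j}y_iz_j.
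\]
We have $|\kappa_e|\le W$, and $\kappa_e^2\le\sum_{i,j\in e,\,i\ne j}y_i^2z_j^2$ by Cauchy--Schwarz. By~\eqref{eq:Delta} the variance is at most $(\Delta/n)\,s\|z\|_2^2\le s\sqrt{s/n}$. So~\eqref{eq:bennett} gives
\[
\PP\big(|y^\top Mz|\ge28Ws\big)\le2\big(1+\sqrt{n/s}\big)^{-14s}\le2(1+n/s)^{-7s}.
\]
By comparing volumes, the unit ball of an $s$-dimensional normed space contains a $\frac12$-net of at most $5^s$ points. The norm of a linear functional is at most twice its maximum modulus on this net. The number of choices of $\Gamma$, $y$ and a net point is at most
\[
\binom ns10^s\le(10en/s)^s\le(1+n/s)^{5s},
\]
because $(1+x)^5\ge32x$ for $x\ge1$. Finally $(1+n/s)^s\ge1+n$, so~\eqref{eq:disc} fails with probability at most $\sum_{s=1}^n2(1+n/s)^{-2s}\le2/n$.

\emph{Soft thresholding.} Assume~\eqref{eq:row} and~\eqref{eq:disc}, and let $x$ be a unit vector. For $u\ge0$ define
\[
z_u(i)=\sgn(x_i)\,(|x_i|-u)_+,\qquad y_u=\sgn(z_u),
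\]
where the sign is taken entrywise and $\sgn0=0$. Both vectors have support $\Gamma_u=\{i:|x_i|>u\}$, whose size we call $s(u)$. The path $z_u$ is piecewise linear, runs from $x$ to $0$, and has derivative $-y_u$. Since $M$ is symmetric,
\[
x^\top Mx=2\int_0^\infty y_u^\top Mz_u\,du.
\]
Put $L=\sqrt\Delta\ge1$ and split $z_u=(z_u-z_{Lu})+z_{Lu}$. The first part is supported on $\Gamma_u$, has entries at most $Lu$ in modulus, and has Euclidean norm at most $1$. Applying~\eqref{eq:disc} to the first part and~\eqref{eq:row} to the second gives
\[
|y_u^\top Mz_u|\le56WL\Big(u\,s(u)+n^{-1/4}s(u)^{3/4}\Big)+3L^2\|z_{Lu}\|_1.
\]
From $\|x\|_2=1$ and $s(u)\le\min\{n,u^{-2}\}$ we obtain
\[
\int_0^\infty u\,s(u)\,du=\frac12,\qquad \int_0^\infty n^{-1/4}s(u)^{3/4}\,du\le3,\qquad \int_0^\infty\|z_{Lu}\|_1\,du=\frac1{2L}.
\]
Hence $|x^\top Mx|\le(392W+3)L\le400W\sqrt\Delta$ for every unit vector $x$. \hfill$\square$

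\paragraph{Proof of Lemma~\ref{lem:rival}:}
We may assume that $\psi$ is deterministic, since the bound below is an average over matrices and can also be averaged over any random seed. Let $\mathcal O$ be the orbit of $R$ under row and column permutations. For $X\in\mathcal O$ let $G_X$ be the event that $X$ has at least $q$ rivals. By symmetry $\PP_X(G_X)=\PP_R(G_R)$. An observation $\omega\in G_X$ satisfies $\PP_X(\omega)\le q^{-1}\sum_{Y\in\mathcal O}\PP_Y(\omega)$. The events $\{\psi=X\}$ are disjoint, so
\[
\sum_{X\in\mathcal O}\PP_X(\psi=X,\ G_X)\le\frac1q\sum_\omega\sum_{Y\in\mathcal O}\PP_Y(\omega)=\frac{|\mathcal O|}q.
\]
The average of $\PP_X(\psi\ne X)$ over $X\in\mathcal O$ is therefore at least $\PP_R(G_R)-1/q$. \hfill$\square$

\section{A Comparison with~\cite{MZW}}\label{app:cmp}

The model, the algorithm and the formula for the threshold are those of~\cite{MZW}. The proofs differ as follows.
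\begin{enumerate}
\item \textbf{Initialization.} The original argument defers this stage to an extension of other papers. Here it follows from Lemma~\ref{lem:spec}, which is proved in full. Quoting~\cite{LKC,GJ,DWZ} instead would rest the theorem on considerably longer proofs.
\item \textbf{Majority vote.} One exponential moment covers both the correctly and the incorrectly placed users. No separate binomial lemma is needed.
\item \textbf{Refinement.} The original argument takes a union bound over all nearby partitions, which requires decoupling and two further layers of tail estimates. Here the inequality $\|M\one_\Er\|_2^2\le\|M\|^2|\Er|$ reuses the bound already needed for Stage 1.
\item \textbf{Lower bound.} Jensen's inequality replaces the estimate of the tilted law on a short interval. Selecting the users before revealing the hyperedges among them replaces the pruning lemma and keeps the required independence exact. Exchanging columns, instead of changing a single rating, keeps every rival inside $\Rg$.
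\end{enumerate}

\end{document}
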